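# One Frozen Sketch Suffices: Sharp Limits for Sketched Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched federated learning (FL) usually compresses every round with a new dense Gaussian matrix. Li, Chen and Banerjee give convergence bounds for such a method, Fed-SGM, in which a bound $S$ on the nuclear norm of the Hessian largely replaces the dimension $d$. Their analysis needs each sketch to be independent of the current model, and it leaves other sketching transforms open.

We determine how far these requirements can be relaxed. A single Gaussian sketch with $b$ rows, reused forever, creates no spurious stationary points. For every nonconvex loss it acts like an extra weight decay of at most $S/b$, up to a factor $\sqrt e$, and we construct a loss showing that $\sqrt e$ is optimal. With initial gap $\Delta$, training in the row span has an error floor of $(2-o(1))\Delta S/b$ in squared gradient norm. A private variant of Fed-SGM with one frozen sketch matches this term up to a constant. In contrast, for $m$ rows taken from a fixed orthonormal basis, the floor is $d\Delta S/m^2$, up to a logarithmic factor.

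## 1 Introduction

Communication is a main cost of FL, and linear sketching is a simple way to reduce it. In Fed-SGM [1], a client sends $R_tg+\xi$, where $g$ is its update, $R_t\in\mathbb R^{b\times d}$ is Gaussian and $\xi$ is Gaussian noise. The convergence bounds of [1] depend only logarithmically on $d$ when the Hessian has small absolute intrinsic dimension.

That analysis draws a new $R_t$ in each round. Keeping one matrix $R$ has practical advantages. The model becomes $\theta=R^\top w$ with $w\in\mathbb R^b$, so the server stores $b$ numbers, and a client that has missed many rounds downloads only $b$ numbers.

However, the gradient then depends on $R$, and the Johnson–Lindenstrauss lemma no longer applies. Training drives $R\nabla\mathcal L(\theta)$ to zero, and it can do so by moving the gradient into the kernel of $R$. This already happens for $\mathcal L(\theta)=\frac12\|\theta-u\|^2$, whose Hessian has nuclear norm $d$.

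In this paper, we show that the Hessian assumption of [1] controls this failure, and we find the limits of what the assumption allows.

- **Number of rows.** Training in the span of $m$ oblivious rows cannot guarantee a squared gradient norm below $(2-o(1))\Delta S/m$ (Theorem 1).
- **Frozen sketches.** With weight decay $\lambda$, every stationary point of the frozen problem with $\|w\|\le r$ has full gradient at most $(\sqrt e+o(1))(\lambda+S/b)r$ (Theorem 2). The constant $\sqrt e$ is attained by strict local minima (Theorem 3). This is our main result.
- **Private FL.** A frozen variant of Fed-SGM has a dimension-free convergence rate whose dependence on $b$ is optimal (Theorems 4 and 5).
- **Other transforms.** Rows from a fixed basis must number about $\sqrt{d\Delta S}/\alpha$ to reach gradient norm $\alpha$. Conversely, every loss in the class has an $\alpha$-stationary point that sparse (Theorem 6).

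Section 2 reviews earlier work. Section 3 studies frozen Gaussian sketches, Section 4 applies them to private FL, and Section 5 treats fixed bases. Proofs are in the appendices.

## 2 Related Work

**Fresh Sketches and Hessian Spectra.** Dimension-free rates from fresh random directions appear in [1, 2] and, for zeroth-order methods, in [3, 4]. Peng, Tang and Jia [3] also prove a matching query lower bound. Theorem 1 has the same order as their bound and adds the sharp constant.

**Training in a Fixed Subspace.** Li et al. [5] trained networks in a frozen random subspace, and [6] used this for FL. Larsen et al. [7] use Gordon's escape theorem to decide when the subspace meets a sublevel set. That shows a good point exists, but does not exclude bad stationary points. Guarantees for solutions of the sketched problem are known for convex losses [8] and generalized linear models [9]. For quadratics, sketching is asymptotically equivalent to ridge regularization [10]. We know of no earlier guarantee covering all stationary points of a general nonconvex loss.

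**Random Landscapes.** Theorem 2 is a first-moment (Kac–Rice) argument, with conditioning as in Maillard, Ben Arous and Biroli [11]. The example in Theorem 3 borrows the exponentially many random patterns of dense associative memories [12].

**Adaptivity and Privacy.** Linear sketches can be broken by adaptive inputs [13, 14]. Theorem 5 uses the known principle that privacy noise protects reused randomness [15, 16].

**Sparse Solutions.** Randomized and greedy sparsification are classical [17]. The upper bound in Theorem 6 combines randomized rounding with successive penalties in the manner of Borwein and Preiss [18].

## 3 Stationarity Guarantee of a Frozen Sketch

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. Training starts at $\theta=0$.

**Definition 1.** The class $\mathcal F(\Delta,S)$ consists of all $\mathcal L\in C^2(\mathbb R^d)$ with $\mathcal L(0)-\inf\mathcal L\le\Delta$ and $\|\nabla^2\mathcal L(\theta)\|_*\le S$ for every $\theta$. We write $L\le S$ for a bound on $\|\nabla^2\mathcal L\|$.

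In the notation of [1], $S=\mathcal IL$. That paper assumes $\sum_i|\lambda_i|/\max_i\lambda_i\le\mathcal I$ for the Hessian eigenvalues, and its proofs use this only through $\sum_i|\lambda_i|\le\mathcal IL$. Our upper and lower bounds both refer to the latter condition.

### 3.1 Warm Up: The Error Floor of a Subspace

**Theorem 1.** Let $0<\varepsilon<1/2$, $m\ge2/\varepsilon^2$ and $d\ge m/\varepsilon^3$. For every distribution of an $m$-dimensional subspace $E\subset\mathbb R^d$, there is a convex Lipschitz $\mathcal L\in\mathcal F(\Delta,S)$ with $L\le3S/(\varepsilon m)$ such that, with probability at least $1-e^{-m\varepsilon^2/12}$,
$$\inf_{\theta\in E}\|\nabla\mathcal L(\theta)\|^2\ge(1-\varepsilon)^6\,\frac{2\Delta S}{m}.$$

**Remark 1.** This covers a frozen sketch with $m=b$, for any number of rounds. It covers $T$ rounds of Fed-SGM with a gradient descent server with $m=bT$. The constant 2 is optimal when $L=o(S)$, since one fresh row per round achieves $2\Delta(S+3L)/m$ (Appendix B.1).

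### 3.2 Main Result: No Spurious Stationary Points

Let $R\in\mathbb R^{b\times d}$ have independent $\mathcal N(0,1/b)$ entries, and let $\xi\sim\mathcal N(0,\sigma^2I_b)$ be independent of $R$, with $\sigma>0$. Freezing the mechanism of [1] and adding weight decay $\lambda\ge0$ gives the objective
$$F(w)=\mathcal L(R^\top w)+\langle\xi,w\rangle+\tfrac\lambda2\|w\|^2.$$
With $V=\nabla\mathcal L$, its stationary points are the solutions of
$$RV(R^\top w)+\xi+\lambda w=0.\tag{1}$$
Here $\xi$ serves only to put the equation in general position. It provides no privacy and may be very small.

**Theorem 2.** Let $V:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with Jacobian satisfying $\|DV\|_*\le S$ almost everywhere. Put $\mu=\lambda+S/b$ and let $r,\varepsilon>0$. With probability at least
$$1-\frac{\sqrt e\,d\,\mu r}{\sqrt b\,\sigma}\,(1+\varepsilon)^{1-b},$$
every solution of (1) with $\|w\|\le r$ satisfies
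$$\|V(R^\top w)\|\le(1+\varepsilon)\sqrt e\,\Big(\lambda+\frac Sb\Big)r.$$

**Remark 2.** Without sketching, a stationary point under weight decay has $\|\nabla\mathcal L(\theta)\|=\lambda\|\theta\|$. Freezing a sketch adds $S/b$ to $\lambda$ and costs a factor $\sqrt e$. The required $b$ grows only logarithmically in $d$ and $1/\sigma$.

**Remark 3.** The field $V$ need not be a gradient. It can be the averaged, clipped sum of $K$ exact local gradients used by Fed-SGM. If each client's Hessian has nuclear norm at most $S$ and $\eta_{\rm local}KL\le1$, then $\|DV\|_*\le eKS$, by the chain rule and because clipping is 1-Lipschitz.

The proof counts bad solutions with the area formula. For a fixed $w$, the model $R^\top w$ depends on only one row of $R$ after a rotation. Hadamard's inequality bounds the Jacobian determinant by a product over rows, and each of the other $b-1$ rows contributes an independent factor.

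**Corollary 1.** Let $\mathcal L\in\mathcal F(\Delta,S)$, $\lambda=S/b$ and $\sigma=\sqrt{\Delta S}/b^2$. With probability at least $1-19db(1+\varepsilon)^{1-b}-e^{-b/2}$, every stationary point of $F$ with $F(w)\le F(0)$ satisfies
$$\|\nabla\mathcal L(R^\top w)\|^2\le8e(1+\varepsilon)^2(1+3/b)^2\,\frac{\Delta S}{b}.$$

So any descent method that converges to a stationary point of $F$ reaches the floor of Theorem 1 up to a constant, however it uses $R$.

For $\mathcal L(\theta)=\frac S{2d}\|\theta\|^2-\langle u,\theta\rangle$ with $d\gg b\gg1$, the true factor in Theorem 2 is 1. One might therefore expect $\sqrt e$ to be an artifact of the first-moment method. The next theorem shows that it is necessary.

**Theorem 3.** Fix $\kappa\ge0$ and $A<\sqrt e$. Let $b\to\infty$ with $d=b^2$, $\lambda=\kappa/b$ and $\sigma=1/b$. There are radii $r=\Theta(b)$ and Lipschitz $C^2$ losses, bounded below and with $\|\nabla^2\mathcal L\|_*\le S=1+o(1)$, with the following property. With probability $1-o(1)$, $F$ has a strict local minimizer $w$ with
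$$\|w\|\le r,\qquad\|\nabla\mathcal L(R^\top w)\|\ge A\Big(\lambda+\frac Sb\Big)r.$$

**Remark 4.** For these parameters the failure probability in Theorem 2 tends to zero for every fixed $\varepsilon$. Thus $\sqrt e$ is the exact constant, for every ratio of $\lambda$ to $S/b$.

## 4 Application in FL: Frozen Fed-SGM

Corollary 1 concerns exact stationary points and gives no rate. We now give a private algorithm with a rate. There are $N$ clients, $\mathcal L=\frac1N\sum_c\mathcal L_c$, and the server is trusted. Let $\mathrm{clip}(v,\tau)$ be the projection of $v$ onto the ball of radius $\tau$. Let $P_w$ be the projection of $\mathbb R^b$ onto $w^\perp$, with $P_0=P_{e_1}$.

> **Algorithm 1 (Frozen Fed-SGM).** Draw one public matrix $R$ as in Section 3.2 and set $w_0=0$. For $t=0,\dots,T-1$:
>
> 1. **On clients:** form $\theta_t=R^\top w_t$ and send $v_{c,t}=\mathrm{clip}(P_{w_t}R\,\nabla\mathcal L_c(\theta_t),2G)$.
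> 2. **On the server:** form $u_t=\mathrm{clip}(\frac1N\sum_cv_{c,t},\tau)$, draw $\xi_t\sim\mathcal N(0,\sigma^2I_b)$, and broadcast $w_{t+1}=w_t-\eta(u_t+P_{w_t}\xi_t)$.
>
> **Output:** $\hat\theta=\theta_t$ for a uniformly random $t<T$.

The projection removes the one direction of the sketch that determines the current model.

### 4.1 Privacy Guarantee

**Theorem 4.** Suppose $\sigma^2\ge8TG^2/(N^2\rho)$. For every fixed $R$ and every $a>1$, the broadcasts are $(a,a\rho)$-Rényi differentially private under replacement of one client.

*Proof.* Given the past, $u_t$ lies in the range of $P_{w_t}$ and has sensitivity at most $4G/N$. The Gaussian mechanism on that range has Rényi divergence at most $8aG^2/(N^2\sigma^2)$, and these bounds add under adaptive composition [19]. ∎

### 4.2 Convergence Analysis

**Theorem 5.** There are absolute constants $c_1,c_2,c_3$ such that the following holds. Let $\mathcal L\in\mathcal F(\Delta,S)$, let $\|\nabla\mathcal L_c\|\le G$ for all $c$, and let $b\ge c_3\log(2NT)$. Set
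$$\mathcal E=\frac{\Delta L}T+\frac{\Delta S}b+\frac{G\sqrt{\Delta S}}{N\sqrt\rho},$$
$$\tau^2=c_2\mathcal E,\qquad\sigma^2=T\Big(\frac{c_1\tau^2}b+\frac{8G^2}{N^2\rho}\Big),\qquad\eta^2=\frac{\Delta}{T(L\tau^2+S\sigma^2)}.$$
Then $\|\nabla\mathcal L(\hat\theta)\|^2\le4c_2\,\mathcal E$ with probability at least $0.9$.

**Remark 5.** The three terms come from optimization, sketching and privacy, and none involves $d$. The sketching term is optimal by Theorem 1. The privacy term has the form known under a fixed-matrix effective rank assumption [20]. Unlike [1], we assume full participation and one exact gradient per client in each round.

## 5 Sketches from a Fixed Basis

The authors of [1] ask whether their guarantees extend to other sketching transforms. We consider sketches whose rows are multiples of vectors from one fixed orthonormal basis. Examples are coordinate subsampling, Top-$k$, and subsampled Hadamard transforms without random signs. After $m$ such rows have been used, a model in their span is $m$-sparse in that basis, even if the rows were chosen adaptively.

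**Theorem 6.** Fix an orthonormal basis of $\mathbb R^d$.

(a) For every $\mathcal L\in\mathcal F(\Delta,S)$ and $m\ge1$, some $m$-sparse $\theta$ satisfies
$$\|\nabla\mathcal L(\theta)\|_\infty\le\frac{31\sqrt{\Delta S}}m,\qquad\text{and hence}\qquad\|\nabla\mathcal L(\theta)\|^2\le\frac{961\,d\Delta S}{m^2}.$$

(b) If $\sqrt d\le m\le d/2$, there is a convex Lipschitz $\mathcal L\in\mathcal F(\Delta,S)$ for which every $m$-sparse $\theta$ satisfies
$$\|\nabla\mathcal L(\theta)\|^2\ge\frac{d\Delta S}{76\,m^2\log(ed/m)}.$$

**Remark 6.** Part (b) rules out logarithmic dependence on $d$ for these transforms. Part (a) is an existence statement. In terms of $m$, it improves the bound $\sqrt{2\Delta L/m}$ of greedy coordinate descent to order $1/m$. Taking $d=2m$ in (b) shows that this $\ell_\infty$ rate is optimal up to a constant.

## 6 Conclusion

Under a nuclear norm bound on the Hessian, a Gaussian sketch need not be redrawn. One sketch with $\Theta(\Delta S/\alpha^2)$ rows is necessary and, apart from an additive logarithmic term, sufficient for gradient norm $\alpha$. Nonconvexity costs a factor of exactly $\sqrt e$ in the bound on its stationary points. Rows from a fixed basis instead cost a factor of order $\sqrt d$. We leave open whether Theorem 2 holds for Rademacher or sign-randomized Hadamard sketches, and whether its logarithmic dependence on $d$ can be removed.

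## References

1. Q. Li, Z. Chen, A. Banerjee. Sketched Gaussian mechanism for private federated learning. arXiv:2509.08195.
2. P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.
3. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
4. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
5. C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR 2018.
6. L. Melas-Kyriazi, F. Wang. Intrinsic gradient compression for federated learning. 2021.
7. B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks. ICLR 2022.
8. J. Lacotte, M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization. IEEE Trans. Inf. Theory, 2022.
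9. R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
10. D. LeJeune et al. Asymptotics of the sketched pseudoinverse. SIAM J. Math. Data Sci., 2024.
11. A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML 2020.
12. C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. Phys. Rev. Lett., 2024.
13. M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.
14. E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
15. C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC 2015.
16. A. Hassidim et al. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
17. S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
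18. J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. AMS, 1987.
19. I. Mironov. Rényi differential privacy. CSF 2017.
20. L. Zhang et al. DPZero: Private fine-tuning of language models without backpropagation. ICML 2024.
21. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms, 2003.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** Let $f\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2f\|_*\le S$.

(i) If $Z$ is standard Gaussian on a subspace, then $|\mathbb Ef(x+sZ)-f(x)|\le Ss^2/2$.

(ii) Let $X$ round the coordinates of $x$, independently and without bias, to adjacent points of $h\mathbb Z$. Then $|\mathbb Ef(X)-f(x)|\le Sh^2$.

*Proof.* Let $Y$ have independent centered coordinates with densities $p_i$. Put $K_i(y)=\int_y^\infty tp_i(t)\,dt\ge0$, and suppose $K_i\le s^2p_i$. Integration by parts gives
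$$\frac d{dt}\mathbb Ef(x+tY)=t\,\mathbb E\sum_i\frac{K_i(Y_i)}{p_i(Y_i)}\,\partial_{ii}f(x+tY).$$
Since $\sum_i|H_{ii}|\le\|H\|_*$ for every matrix $H$, we get $|\mathbb Ef(x+Y)-f(x)|\le Ss^2/2$. A Gaussian has $K_i=s^2p_i$, so restricting $f$ to the affine subspace proves (i).

For (ii), let $U$ be independent and uniform on $[-h/2,h/2]^n$. It has $K_i\le h^2p_i/8$, so $|\mathbb Ef(X+U)-\mathbb Ef(X)|\le Sh^2/16$.

Now take $Y=X-x+U$. Each $p_i$ is supported on at most two adjacent intervals of length $h$ and is constant on each. Over each interval $\int|t|\,dt\le h^2$. Use the definition of $K_i$ on the right interval, and $K_i(y)=-\int_{-\infty}^ytp_i(t)\,dt$ on the left one, to get $K_i\le h^2p_i$. Hence $|\mathbb Ef(X+U)-f(x)|\le Sh^2/2$. ∎

**Lemma 2.** Let $h$ be convex and $C^2$, with $h(0)\ge0$, $\|\nabla h\|\le G_0$ and $\operatorname{tr}\nabla^2h\le S_0$. For every $a>0$ there is a convex $G_0$-Lipschitz loss
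$$\mathcal L\in\mathcal F\big(h(0)+a,\ S_0+G_0^2/a\big)$$
with $\|\nabla^2\mathcal L\|\le\|\nabla^2h\|+G_0^2/a$, and with $\nabla\mathcal L=\nabla h$ wherever $h\ge0$.

*Proof.* Let $\psi(t)=t$ for $t\ge0$ and $\psi''(t)=(1-|t+1|)_+$. Then $\psi\ge-1$ and $\psi',\psi''\in[0,1]$. Take $\mathcal L=a\psi(h/a)$, whose Hessian is $\psi'\nabla^2h+\psi''\nabla h\nabla h^\top/a$. ∎

## Appendix B: Stationarity Analysis

### B.1 Proof of Theorem 1

Put $\alpha^2=2(1-\varepsilon)^4\Delta S/m$, $S_0=(1-\varepsilon)S$ and $r_0=\varepsilon\alpha d/S_0$. For a unit vector $u$, let
$$h(\theta)=(1-\varepsilon)\Delta+\varepsilon\alpha\Big(\sqrt{r_0^2+\|\theta\|^2}-r_0\Big)-\alpha\langle u,\theta\rangle.$$
Then $0\preceq\nabla^2h\preceq(S_0/d)I$ and $(1-\varepsilon)\alpha\le\|\nabla h\|\le(1+\varepsilon)\alpha=:G_0$. Apply Lemma 2 with $a=\varepsilon\Delta$. Since $G_0^2/a\le2S/(\varepsilon m)\le\varepsilon S$, the loss lies in $\mathcal F(\Delta,S)$ and has the stated smoothness. It remains to show that $h\ge0$ on $E$.

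Let $\Pi$ be the projection onto $E$. For uniform $u$, Lemma 2.2 of [21] gives
$$\Pr\big[\|\Pi u\|^2>(1+\varepsilon)m/d\big]\le e^{-m(\varepsilon-\log(1+\varepsilon))/2}\le e^{-m\varepsilon^2/12}.$$
By averaging, some fixed $u$ satisfies the same bound over the choice of $E$. Outside this event, $v=\|\Pi u\|/\varepsilon$ satisfies $v^2\le2\varepsilon$. By Cauchy–Schwarz, $\sqrt{r_0^2+t^2}\ge r_0\sqrt{1-v^2}+vt$. So for $\theta\in E$,
$$(1-\varepsilon)\Delta-h(\theta)\le\varepsilon\alpha r_0\big(1-\sqrt{1-v^2}\big)\le\frac{\varepsilon\alpha r_0v^2}{2-v^2}\le\frac{(1+\varepsilon)m\alpha^2}{2(1-\varepsilon)^2S}\le(1-\varepsilon)\Delta.\qquad∎$$

*The upper bound in Remark 1.* Let $g=\nabla\mathcal L(\theta)$, $z\sim\mathcal N(0,I_d)$ and $\gamma=\langle z,g\rangle/\|g\|$. The step $-\eta\langle z,g\rangle z$ equals $-\eta\gamma^2g-\eta\gamma\|g\|z^\perp$, where $z^\perp$ is standard Gaussian on $g^\perp$ and independent of $\gamma$. By Lemma 1(i) and smoothness, the expected decrease is at least $(\eta-\eta^2(S+3L)/2)\|g\|^2$. Take $\eta=1/(S+3L)$ and sum over $m$ steps to bound the average of $\mathbb E\|g\|^2$.

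### B.2 Proof of Theorem 2

Put $\alpha=(1+\varepsilon)\sqrt e\,\mu r$ and $\Phi(w)=RV(R^\top w)+\lambda w$. Let $Z$ be the number of solutions of $\Phi(w)=-\xi$ in
$$U=\{w:\|w\|\le r,\ \|V(R^\top w)\|\ge\alpha\}.$$
The area formula says that, for Lipschitz $\Phi$ and measurable $p\ge0$,
$$\int p(v)\,\#(\Phi^{-1}(v)\cap U)\,dv=\int_Up(\Phi(w))\,|\det D\Phi(w)|\,dw.$$
Take $p$ to be the density of $-\xi$, and write $\varphi$ for the density of $\mathcal N(0,\sigma^2)$. By Tonelli's theorem,
$$\mathbb EZ=\int_{\|w\|\le r}\mathbb E_R\Big[\mathbf 1\{w\in U\}\,|\det D\Phi(w)|\prod_{j=1}^b\varphi(\Phi_j(w))\Big]dw.\tag2$$

Fix $w\ne0$. By rotational invariance, assume $w=\|w\|e_1$. Let $a_1,\dots,a_b$ be the rows of $R$. The point $\theta=R^\top w=\|w\|a_1$ has a density, so $V$ is almost surely differentiable there. Condition on $a_1$, which fixes $g=V(\theta)$ and $J=DV(\theta)$. We may assume $\|g\|\ge\alpha$.

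**Bounding the determinant.** The singular value decomposition gives $J=B_1^\top B_2$ with $\|B_1\|_F^2=\|B_2\|_F^2=\|J\|_*$. Then
$$D\Phi(w)=\lambda I+RJR^\top=X_1^\top X_2,\qquad X_k=\begin{pmatrix}\sqrt\lambda\,I\\B_kR^\top\end{pmatrix}.$$
By Cauchy–Binet and Cauchy–Schwarz, $|\det X_1^\top X_2|^2\le\det(X_1^\top X_1)\det(X_2^\top X_2)$. Hadamard's inequality and the AM–GM inequality then give
$$|\det D\Phi(w)|\le\prod_{j=1}^b(\lambda+a_j^\top Ma_j),\qquad M=\tfrac12(B_1^\top B_1+B_2^\top B_2).$$
Here $M\succeq0$, $\operatorname{tr}M\le S$, and $M$ depends only on $a_1$.

**The rows $j\ge2$.** These rows are independent given $a_1$, and $\Phi_j(w)=\langle a_j,g\rangle$. The weight $\varphi(\langle a_j,g\rangle)$ has mean $(2\pi(\sigma^2+\|g\|^2/b))^{-1/2}$. After reweighting by it, $a_j$ is a centered Gaussian with covariance $(bI+gg^\top/\sigma^2)^{-1}\preceq I/b$. Therefore
$$\mathbb E\big[\varphi(\langle a_j,g\rangle)(\lambda+a_j^\top Ma_j)\mid a_1\big]\le\mu\sqrt{\frac b{2\pi\alpha^2}}.$$

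**The first row.** Its factor is at most $(2\pi\sigma^2)^{-1/2}(\lambda+S\|a_1\|^2)$, whose mean is at most $d\mu(2\pi\sigma^2)^{-1/2}$.

The ball of radius $r$ has volume at most $(2\pi er^2/b)^{b/2}$. Substituting into (2),
$$\Pr[Z\ge1]\le\mathbb EZ\le\frac{d\alpha}{\sqrt b\,\sigma}\Big(\frac{\sqrt e\,\mu r}\alpha\Big)^b=\frac{\sqrt e\,d\mu r}{\sqrt b\,\sigma}(1+\varepsilon)^{1-b}.\qquad∎$$

*Proof of Corollary 1.* With probability at least $1-e^{-b/2}$ we have $\|\xi\|\le2\sigma\sqrt b$. If $F(w)\le F(0)$, then $\frac\lambda2\|w\|^2-\|\xi\|\|w\|\le\Delta$. Hence
$$\lambda\|w\|\le\sqrt{2\Delta\lambda}+2\|\xi\|\le(1+3/b)\sqrt{2\Delta S/b}=:\lambda r.$$
Apply Theorem 2 with $\mu=2\lambda$. Its prefactor is $\sqrt{8e}\,d(b+3)\le19db$. ∎

### B.3 Proof of Theorem 3

The loss has exponentially many disjoint regions, and in region $j$ its gradient is close to $-u_j$. With high probability the sketch shrinks some $u_j$ by nearly $\sqrt e$, and region $j$ then contains a local minimizer.

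Choose $\beta\in(e^{-1/2},1)$ with $1/\beta>A$, and put $I_\beta=(\beta^2-1)/2-\log\beta>0$. The inequality $\beta>e^{-1/2}$ is equivalent to $I_\beta<\beta^2/2$. So we can fix $\gamma$ and $\beta'\in(0,\beta)$ with
$$I_\beta<\gamma<\beta'^2/2.$$
Let $n=\lceil e^{\gamma b}\rceil$ and $\mu_0=(1+\kappa)/b$. Draw $u_1,\dots,u_n$ independently from $\mathcal N(0,I_d/d)$. Since $d=b^2$, all of them have norm $1\pm b^{-1/4}$ with probability $1-o(1)$.

**The loss.** We use three auxiliary functions.

- $\chi$ is smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.
- $\phi$ is smooth and compactly supported, with $\phi(t)=t$ on $[-1,1]$.
- $q\ge0$ is radial, Lipschitz and $C^2$, with $0\preceq\nabla^2q\preceq I/d$ and $q(\theta)=\|\theta\|^2/(2d)$ for $\|\theta\|\le d$.

Define
$$\Gamma_j(\theta)=\langle u_j,\theta\rangle-b^{-0.1}\log\sum_{i\ne j}\exp\big(b^{0.1}\langle u_i,\theta\rangle\big),$$
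$$\mathcal L(\theta)=q(\theta)-\sum_{j=1}^n\chi\Big(\frac{\Gamma_j(\theta)}{b^{0.9}}\Big)\,b^{0.6}\,\phi\Big(\frac{\langle u_j,\theta\rangle-\beta^2/\mu_0}{b^{0.6}}\Big).$$
If $\Gamma_j(\theta)>0$, then $j$ is the unique maximizer of $\langle u_i,\theta\rangle$. So at each point at most one summand has a nonzero value or derivative. The loss is therefore Lipschitz and bounded below.

When all $\|u_i\|\le2$, we have $\|\nabla\Gamma_j\|\le4$ and $\|\nabla^2\Gamma_j\|_*\le4b^{0.1}$. The product rule gives
$$\|\nabla^2\mathcal L\|_*\le1+O\big(b^{0.6}(b^{-0.8}+b^{-1.8})+b^{-0.9}+b^{-0.6}\big)=1+O(b^{-0.2}).$$

**A short pattern.** Put $\Sigma=bRR^\top/d$ and $z_i=\Sigma^{-1/2}Ru_i$. Given $R$, the $z_i$ are independent $\mathcal N(0,I_b/b)$ vectors. By standard Gaussian tail bounds, with probability $1-o(1)$,
$$\|\Sigma-I\|=O(b^{-1/2}),\qquad\|\xi\|=O(b^{-1/2}),\qquad\max_i\|z_i\|\le3.$$
Stirling's formula applied to the $\chi^2_b$ density gives
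$$\Pr\big[\beta^2\le\|z_i\|^2\le\beta^2+1/b\big]=e^{-(I_\beta+o(1))b}.$$
As $\gamma>I_\beta$, some index satisfies this condition with probability $1-o(1)$. Let $j$ be the first one.

Given $j$ and $z_j$, every other $z_i$ is either unconditioned or conditioned on an event of probability at least $1/2$. Hence
$$\Pr\big[\exists i\ne j:\langle z_i,z_j\rangle>\beta'\|z_j\|\big]\le2ne^{-b\beta'^2/2}=o(1).$$

**The local minimizer.** Work on the intersection of these good events. Put
$$Q=RR^\top/d+\lambda I=(\Sigma+\kappa I)/b,\qquad w=Q^{-1}(Ru_j-\xi),\qquad\theta=R^\top w.$$
Then $\|\mu_0w-z_j\|=O(b^{-1/2})$ and $\|\theta\|=O(b^{3/2})=o(d)$. Uniformly in $i$,
$$\langle u_i,\theta\rangle=\langle\Sigma^{1/2}z_i,w\rangle=\langle z_i,z_j\rangle/\mu_0+O(\sqrt b).$$
Consequently
$$\langle u_j,\theta\rangle-\beta^2/\mu_0=O(\sqrt b),\qquad\Gamma_j(\theta)\ge\beta(\beta-\beta')/\mu_0-O(b^{0.9})=\Omega(b).$$
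So in a neighborhood of $\theta$, the loss equals $\|\cdot\|^2/(2d)-\langle u_j,\cdot\rangle$ plus a constant. Near $w$, the objective $F$ is then a quadratic with Hessian $Q\succ0$, and its gradient vanishes at $w$. Thus $w$ is a strict local minimizer.

Finally, $\|w\|\le r:=(\beta+b^{-1/4})/\mu_0$ and $\|\nabla\mathcal L(\theta)\|=\|\theta/d-u_j\|=1+o(1)$. The ratio of this norm to $(\lambda+S/b)r$ tends to $1/\beta>A$. By Fubini's theorem we can fix $u_1,\dots,u_n$, all of norm at most 2, so that the conclusion holds with probability $1-o(1)$ over $(R,\xi)$. ∎

## Appendix C: Optimization Analysis of Frozen Fed-SGM

We prove Theorem 5. For a pair $(R,w)$, write $\theta=R^\top w$, $B=P_wR$, $g=\nabla\mathcal L(\theta)$ and $u=\mathrm{clip}(Bg,\tau)$. Let $\hat g=g/\|g\|$, or a fixed unit vector if $g=0$. Put
$$\mathrm{Rem}(v)=\mathcal L(\theta+v)-\mathcal L(\theta)-\langle g,v\rangle.$$
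For an absolute constant $c_4$, call the pair *good* if:

1. $\|B\nabla\mathcal L_c(\theta)\|\le2G$ for every client $c$;
2. $\frac12\le\|B\hat g\|\le2$;
3. $\mathbb E_\xi\,\mathrm{Rem}(-\eta B^\top(u+\xi))\le c_4\eta^2(L\tau^2+S\sigma^2)$, where $\xi\sim\mathcal N(0,\sigma^2I_b)$.

### C.1 Bounding the failure probability at a fixed point

**Lemma 3.** There are absolute constants $c_0\in(0,1]$ and $c_4$ such that, if $b\ge2$ and $\sigma^2\ge\tau^2/b$, then for each fixed $w$ the pair $(R,w)$ is good with probability at least $1-(N+3)e^{-c_0b}$.

*Proof.* The matrix $B$ is independent of $\theta$. Condition on $\theta$ and identify the range of $P_w$ with $\mathbb R^{b-1}$, so that $Z=\sqrt bB$ is a standard Gaussian matrix. By $\chi^2$ tail bounds, conditions 1 and 2 fail with probability at most $(N+2)e^{-c_0b}$.

Now condition also on $Z_0=Z\hat g\hat g^\top$, and assume condition 2. This fixes $u$, and $\|Z_0\|_F\le2\sqrt b$. The remainder $Z_1=Z-Z_0$ is standard Gaussian on a subspace of matrices. With $z=u+P_w\xi$, define for every matrix $X$
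$$\Psi(X)=\mathbb E_\xi\,\mathrm{Rem}\big(-\eta X^\top z/\sqrt b\big).$$
Then $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $\nabla^2\Psi=\frac{\eta^2}b\mathbb E_\xi[zz^\top\otimes\nabla^2\mathcal L]$. Since $\mathbb E\|z\|^2\le\tau^2+b\sigma^2$ and $\mathbb Ezz^\top\preceq(\tau^2+\sigma^2)I$,
$$\|\nabla^2\Psi\|_*\le S':=2\eta^2S\sigma^2,\qquad\|\nabla^2\Psi\|\le L':=\eta^2L(\tau^2+\sigma^2)/b.$$

By Lemma 1(i), the function $X\mapsto\mathbb E\Psi(X+Z_1)-\Psi(X)$ is bounded in absolute value by $S'/2$. Its Hessian has norm at most $2L'$. A central difference with step $h$ bounds its gradient by $S'/(2h)+L'h$, and optimizing $h$ gives $\|\mathbb E\nabla\Psi(Z_1)\|^2\le2S'L'$. Since $\|\nabla^2\Psi\|_F^2\le S'L'$, two applications of the Gaussian Poincaré inequality give
$$\operatorname{Var}\Psi(Z_1)\le\mathbb E\|\nabla\Psi(Z_1)\|^2\le3S'L'.$$

By the Markov and Chebyshev inequalities, $Z_1$ lies with probability at least $1/2$ in
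$$\mathcal A=\big\{X:\ \Psi(X)\le S'/2+\sqrt{12S'L'},\ \ \|\nabla\Psi(X)\|^2\le12S'L'\big\}.$$
By Gaussian isoperimetry, $Z_1$ is within Frobenius distance $\sqrt{2b}$ of $\mathcal A$ with probability at least $1-e^{-b}$. Then $Z$ is within $4\sqrt b$ of $\mathcal A$, and smoothness gives
$$\Psi(Z)\le S'/2+(1+4\sqrt b)\sqrt{12S'L'}+8bL'=O(S'+bL').$$
Since $L\le S$, this is condition 3. ∎

### C.2 Transferring to the iterates

Take $c_1=2/c_0$. Let $\mathbb P$ be the law of $(R,w_0,\dots,w_T)$ under Algorithm 1. Let $\mathbb Q$ be the law when every $u_t$ is replaced by zero. Under $\mathbb Q$ the path is independent of $R$. If $\nu$ is the first time at which $(R,w_t)$ is not good, Lemma 3 gives
$$\mathbb Q[\nu<T]\le T(N+3)e^{-c_0b}.$$

Given $R$ and the past, the two laws of the next step are Gaussians on the same hyperplane. Their likelihood ratio has second moment $e^{\|u_t\|^2/\sigma^2}$ under $\mathbb Q$. Hence
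$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{T\tau^2/\sigma^2}\le e^{c_0b/2}.$$
By Cauchy–Schwarz, $\mathbb P[\nu<T]^2\le T(N+3)e^{-c_0b/2}$. So $\mathbb P[\nu<T]\le1/20$ when $c_3$ is large.

### C.3 Bounding the gradient

For $t<\nu$, clipping on the clients is inactive, so $\theta_{t+1}=\theta_t-\eta B^\top(u+\xi_t)$. Moreover,
$$\langle Bg,u\rangle=\|Bg\|\min\{\|Bg\|,\tau\}\ge\tau^2\,\mathbf 1\{\|g\|\ge2\tau\}.$$
Take conditional expectations over $\xi_t$, use condition 3, and sum over $t<\min\{\nu,T\}$. This gives
$$\eta\tau^2\,\mathbb E\,\#\{t<\min\{\nu,T\}:\|\nabla\mathcal L(\theta_t)\|\ge2\tau\}\le\Delta+c_4T\eta^2(L\tau^2+S\sigma^2)=(1+c_4)\Delta.$$
Therefore
$$\Pr\big[\|\nabla\mathcal L(\hat\theta)\|\ge2\tau\big]\le\frac1{20}+\frac{1+c_4}{\tau^2}\sqrt{\frac{\Delta(L\tau^2+S\sigma^2)}T}\le\frac1{20}+(1+c_4)\frac{\sqrt{c_1c_2+8}}{c_2}.$$
This is at most $1/10$ when $c_2$ is large. ∎

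## Appendix D: Analysis of Sketches from a Fixed Basis

The class is invariant under rotations, so we use the standard basis. Write $\|x\|_0$ for the number of nonzero coordinates.

### D.1 Proof of Theorem 6(a)

Put $h_j=2^{-j}\sqrt{\Delta/S}$ and $\kappa_j=9\cdot2^{-j/2}\sqrt{\Delta S}/m$. Start from $f_0=\mathcal L$ and $x_0=0$, and set
$$f_{j+1}(x)=f_j(x)+\kappa_j\|x-x_j\|_1.$$
We construct points $x_j\in h_j\mathbb Z^d$ with
$$f_j(x_j)\le\inf f_j+Sh_j^2.\tag3$$

This holds for $j=0$. Given $x_0,\dots,x_j$, the function $f_{j+1}$ is coercive and so has a minimizer. Round that minimizer to $h_{j+1}\mathbb Z^d$ as in Lemma 1(ii). The points $x_0,\dots,x_j$ all lie on this grid, so every penalty is affine on each grid cell, and its expectation is unchanged. The expected loss increases by at most $Sh_{j+1}^2$. Some outcome $x_{j+1}$ therefore satisfies (3) at index $j+1$.

Since $f_{j+1}(x_j)=f_j(x_j)$,
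$$\inf f_j+\kappa_j\|x_{j+1}-x_j\|_1\le f_{j+1}(x_{j+1})\le f_j(x_j)+Sh_{j+1}^2\le\inf f_j+\tfrac54Sh_j^2.$$
Each nonzero coordinate of $x_{j+1}-x_j$ has magnitude at least $h_j/2$, so
$$\|x_{j+1}-x_j\|_0\le\frac{5Sh_j}{2\kappa_j}=\frac{5m}{18}\,2^{-j/2}.$$
These bounds sum to less than $m$ and eventually fall below 1. So the sequence is eventually equal to an $m$-sparse point $\theta$.

Letting $j\to\infty$ in (3) and using the triangle inequality gives, for every $x$,
$$\mathcal L(\theta)\le\mathcal L(x)+\Big(\sum_j\kappa_j\Big)\|x-\theta\|_1.$$
Hence $\|\nabla\mathcal L(\theta)\|_\infty\le\sum_j\kappa_j\le31\sqrt{\Delta S}/m$. ∎

### D.2 Proof of Theorem 6(b)

Let $p$ be the smallest even integer with $p\ge\log(d/m)$, so that $2\le p\le2\log(ed/m)$. Put
$$\gamma^2=\frac{\Delta S}{19pm^2},\qquad\ell=\frac{\Delta}{2\gamma m^{1-1/p}},\qquad W(\theta)=\Big(\ell^p+\sum_i\theta_i^p\Big)^{1/p},$$
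$$h(\theta)=\gamma\Big(m^{1-1/p}\,W(\theta)-\sum_i\theta_i\Big).$$
The function $W$ is smooth, convex and 1-Lipschitz. By Hölder's inequality,
$$\operatorname{tr}\nabla^2W\le p\sum_i\theta_i^{p-2}/W^{p-1}\le pd^{2/p}/\ell.$$
Thus $h(0)=\Delta/2$, $\|\nabla h\|\le2\gamma m$, and
$$\operatorname{tr}\nabla^2h\le2p(d/m)^{2/p}\gamma^2m^2/\Delta\le15p\gamma^2m^2/\Delta.$$
Lemma 2 with $a=\Delta/2$ gives a convex Lipschitz loss with gap at most $\Delta$ and Hessian trace at most $(15p+8)\gamma^2m^2/\Delta\le S$.

If $\theta$ is $m$-sparse, Hölder's inequality gives $h(\theta)\ge0$, so $\nabla\mathcal L(\theta)=\nabla h(\theta)$. At each of the at least $d/2$ zero coordinates of $\theta$, the partial derivative equals $-\gamma$. Therefore
$$\|\nabla\mathcal L(\theta)\|^2\ge\frac{d\gamma^2}2\ge\frac{d\Delta S}{76\,m^2\log(ed/m)}.\qquad∎$$
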